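\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf The exact noise threshold for minimizers of the Chan--Esedo\={g}lu $L^1$TV functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Sigma$ minimize $\Per(\Sigma)+\lambda|\Sigma\triangle\Omega|$. Vixie showed that if $\Omega$ almost contains a ball $B_r$ of radius slightly above $n/\lambda$, then $\Sigma$ can be taken to contain a concentric ball $B_\rho$ of radius slightly below $n/\lambda$. We determine how large $|B_r\setminus\Omega|$ may be if every minimizer is to contain $B_\rho$. In the plane we give the threshold in closed form for all $r>2/\lambda$ and all $\rho<r$. For $n>2$ we find it exactly when $\lambda(r-\rho)$ is small or large, and up to dimensional constants in all cases. In particular, a small volume $\delta$ of noise moves the boundary inward by at most $C\delta^{2/(n+1)}$. The exponent is optimal, and we compute the asymptotically optimal constant.
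\end{abstract}

\section{Introduction}

A denoising method is most useful when one knows in advance which features of an image will survive it. For binary images a natural form of this question is the following: how many pixels of a shape may be flipped, in the worst possible arrangement, before a given part of the shape is lost? We study this question for the $L^1$TV functional $\int|\nabla u|+\lambda\int|u-f|$ of Chan and Esedo\={g}lu \cite{CE}. For $f=\chi_\Omega$ its minimization reduces to that of
\begin{equation}\label{eq:E}
E_\Omega(\Sigma)=\Per(\Sigma)+\lambda|\Sigma\triangle\Omega|,\qquad \Sigma\subset\R^n .
\end{equation}

Put $R=n/\lambda$. Vixie \cite{V} proved that a ball of radius $R$ contained in $\Omega$ can be added to any minimizer. His main theorem allows for noise. In the plane, given $R<r<\frac{\sqrt7}{2}R$ and $R/\sqrt2<\rho<R$, it provides $\delta>0$ such that $B_\rho$ can be added to a minimizer whenever $|B_r\setminus\Omega|<\delta$. There is an analogue in $\R^n$. The planar proof gives a $\delta$ that vanishes like $(R-\rho)^2$ as $\rho\to R$. Later work has produced exact minimizers for convex data \cite{DAG}, and Hausdorff stability for related total variation models through density estimates \cite{CDPP,IM}. We return to these results in the last section.

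Here we look for the best $\delta$, for every $r>R$ and every $\rho<r$. No assumption is made on the noise other than the bound on its volume.

Section~\ref{sec:results} states the planar results. Section~\ref{sec:prelim} reduces the problem to data inside a ball and introduces the barriers used to construct examples. The planar results are proved in Section~\ref{sec:proofs}. Section~\ref{sec:n} treats $n>2$, where a different argument is needed. Section~\ref{sec:disc} discusses related work and what remains open.

Throughout, $\Omega$ is measurable, a minimizer is a minimizer of \eqref{eq:E} with finite energy, and $B_\rho\subset\Sigma$ is meant up to a null set. Balls are open, $B_r=B_r(0)$, and $\omega_k$ is the volume of the unit ball of $\R^k$.

\section{Main Results ($n=2$)}\label{sec:results}

Informally, the cheapest way for noise in $B_r$ to remove part of $B_\rho$ from a minimizer is always one of these three:
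\begin{enumerate}
\item[(1)] it opens a hole of radius $R=2/\lambda$;
\item[(2)] it spreads evenly over $B_r$, and the whole disk disappears;
\item[(3)] it drives a single dent of depth $r-\rho$ in from $\partial B_r$.
\end{enumerate}
To give the three costs, let $T$ be the open $R$-neighborhood of the ray $\{te_1:t\ge\rho+R/2\}$, and define
\begin{equation}\label{eq:delta}
\delta(r,\rho)=\min\Big\{\pi R^2,\ \ \frac\pi2\,r(r-R),\ \ \frac12\,|B_{r-R/2}\cap T|\Big\}.
\end{equation}

\begin{thm}\label{th:main}
Let $n=2$, $r>R$ and $0<\rho<r$. If $|B_r\setminus\Omega|<\delta(r,\rho)$, then every minimizer contains $B_\rho$.
\end{thm}

\begin{thm}\label{th:sharp}
Let $n=2$, $r>R$ and $0<\rho<r$. For every $\delta>\delta(r,\rho)$ there is $\Omega\subset B_r$ with $|B_r\setminus\Omega|<\delta$ such that no minimizer contains $B_\rho$.
\end{thm}

\begin{rem}
The threshold is positive for all $\rho<r$, so it does not degenerate at $\rho=R$. When $h=r-\rho$ is small, $B_{r-R/2}\cap T$ is a lens, and
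\[
\delta(r,r-h)\sim\frac43\Big(\frac{\lambda r-1}{\lambda(\lambda r+1)}\Big)^{1/2}h^{3/2}\qquad(h\to0).
\]
\end{rem}

\begin{rem}
Theorem~\ref{th:main} applies to more general shapes. Suppose that every boundary point of $\Omega_0$ is touched by disks of radius $r$ from inside and from outside, and that $|\Omega\triangle\Omega_0|<\delta(r,r-h)$. Then every minimizer for $\Omega$ agrees with $\Omega_0$ outside the $h$-neighborhood of $\partial\Omega_0$. To see this, apply the theorem to all disks of radius $r$ in $\Omega_0$ and in $\Omega_0^c$, using $E_\Omega(\Sigma)=E_{\Omega^c}(\Sigma^c)$.
\end{rem}

\section{Minimizers and Barriers in a Ball}\label{sec:prelim}

\emph{By scaling we take $\lambda=1$, and so $R=n$, in Sections~\ref{sec:prelim}--\ref{sec:n}.} In this section $n\ge2$ and $r>n$.

Every minimizer satisfies
\begin{equation}\label{eq:almost}
\Per(\Sigma)\le\Per(A)+|A\triangle\Sigma|\qquad\text{for all }A .
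\end{equation}
We represent $\Sigma$ by the closed support of $\chi_\Sigma\,dx$ and write $\nu$ for its outer normal. We use the following standard consequences of \eqref{eq:almost}; see \cite[Theorems 21.8, 21.11, 21.14 and 26.6]{M}.
\begin{enumerate}
\item[(R1)] If $y$ is in the closure of $\Sigma^c$ and $t<1$, then $|B_t(y)\setminus\Sigma|\ge c(n)t^n$.
\item[(R2)] Near each point of the reduced boundary $\partial^*\Sigma$, the set $\partial\Sigma$ is a $C^1$ hypersurface. If $n=2$, then $\partial^*\Sigma=\partial\Sigma$.
\item[(R3)] If sets $\Sigma_j$ satisfying \eqref{eq:almost} converge in $L^1_{\rm loc}$ to $\Sigma$, and $x_j\in\partial\Sigma_j$ converge to $x\in\partial^*\Sigma$, then $x_j\in\partial^*\Sigma_j$ for large $j$ and $\nu_{\Sigma_j}(x_j)\to\nu_\Sigma(x)$.
\end{enumerate}
When $\partial\Sigma$ is compact and $C^1$, the first variation of \eqref{eq:almost} along a smooth field $X$ gives
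\begin{equation}\label{eq:firstvar}
\Big|\int_{\partial\Sigma}\dv_{\partial\Sigma}X\Big|\le\int_{\partial\Sigma}|X\cdot\nu| .
\end{equation}
Hence the boundary of a bounded planar minimizer consists of finitely many disjoint $C^{1,1}$ Jordan curves with curvature $|\kappa|\le1$ (see also \cite{A}).

The first lemma is a form of the known monotonicity in the datum \cite{A,YGO}.

\begin{lem}\label{lem:reduce}
If $\Omega\subset B_r$, minimizers exist and lie in $\overline{B_r}$. For general $\Omega$, every minimizer for $\Omega$ contains a minimizer for $\Omega'=\Omega\cap B_r$.
\end{lem}

\begin{proof}
Intersecting a set of finite measure with $B_r$ does not increase its perimeter. This and the direct method give the first statement. Let $\Sigma$ and $\Sigma'$ be minimizers for $\Omega$ and $\Omega'$. Submodularity of the perimeter and $\Omega'\subset\Omega$ give
\[
E_\Omega(\Sigma\cup\Sigma')+E_{\Omega'}(\Sigma\cap\Sigma')\le E_\Omega(\Sigma)+E_{\Omega'}(\Sigma').
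\]
So $\Sigma\cap\Sigma'$ is a minimizer for $\Omega'$.
\end{proof}

From now on we may assume $\Omega=B_r\setminus N$, where $N\subset B_r$ is the noise. For $A\subset\overline{B_r}$ we then have $E_\Omega(A)=\Per(A)+\int_A(2\chi_N-1)+|\Omega|$. Define
\[
J(A)=\big(\Per(A)-|A|\big)-\big(\Per(B_r)-|B_r|\big).
\]

\begin{lem}\label{lem:basic}
Let $\Sigma$ be a minimizer for $B_r\setminus N$.
\begin{enumerate}
\item[(a)] $J(\Sigma)\le2|N|$.
\item[(b)] If $|N|<\frac12\omega_nr^{n-1}(r-n)$, then $\Sigma\ne\emptyset$ and $|B_r\setminus\Sigma|\le2n|N|$.
\item[(c)] If $|N|<\omega_nn^n$, then $\Sigma$ has no hole. That is, no $H\subset B_r\setminus\Sigma$ with $|H|>0$ satisfies $\Per(\Sigma\cup H)=\Per(\Sigma)-\Per(H)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) follows from $E_\Omega(\Sigma)\le E_\Omega(B_r)$.

(b) Since $J(\emptyset)=\omega_nr^{n-1}(r-n)$, we have $\Sigma\neq\emptyset$. By \eqref{eq:almost}, $\Per(\Sigma)\le|\Sigma|$, so the isoperimetric inequality gives $|\Sigma|\ge\omega_nn^n$. For $v\ge\omega_nn^n$ the function $n\omega_n^{1/n}v^{1-1/n}-v$ has derivative at most $-1/n$. Using the isoperimetric inequality again, $J(\Sigma)\ge|B_r\setminus\Sigma|/n$.

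(c) Comparison with $\Sigma\cup H$ gives $\Per(H)+|H|\le2|N\cap H|$. Thus $\Per(H)\le|H|$, and both are at least $\omega_nn^n$ by the isoperimetric inequality. Hence $|N|\ge\omega_nn^n$.
\end{proof}

We turn to the tools for constructing examples.

\begin{defin}
A set $S\subset B_r$ of finite perimeter is a \emph{barrier} with weight $\vartheta:B_r\to[0,1]$ if
\begin{equation}\label{eq:barrier}
\Per(A\cap S)\le\Per(A)+\int_{A\setminus S}(2\vartheta-1)\qquad\text{for all }A\subset B_r .
\end{equation}
We call $\int\vartheta$ its \emph{cost}.
\end{defin}

\begin{lem}\label{lem:barrier}
Suppose that $S$ is a barrier of cost less than $\delta$, and $|B_\rho\setminus S|>0$. Then there is $N\subset B_r$ with $|N|<\delta$ such that no minimizer for $B_r\setminus N$ contains $B_\rho$.
\end{lem}

\begin{proof}
For $t>1$ define $\vartheta_t(x)=t^{-1}\vartheta(x/t)+1-t^{-1}\in[0,1]$ on $B_r$. Fix $t$ so close to $1$ that $\int\vartheta_t<\delta$ and $|B_\rho\setminus tS|>0$. Applying \eqref{eq:barrier} to $A/t$ gives
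\[
\Per(A\cap tS)\le\Per(A)+\int_{A\setminus tS}(2\vartheta_t-1)-(1-t^{-1})|A\setminus tS| .
\]
Choose $N_j\subset B_r$ with $|N_j|<\delta$ and $\chi_{N_j}\to\vartheta_t$ weakly$^*$ in $L^\infty$. Suppose that each $B_r\setminus N_j$ has a minimizer $\Sigma_j\supset B_\rho$. Comparing $\Sigma_j$ with $\Sigma_j\cap tS$, we get
\[
(1-t^{-1})|B_\rho\setminus tS|\le2\int_{\Sigma_j\setminus tS}(\vartheta_t-\chi_{N_j}).
\]
The $\Sigma_j$ have bounded perimeter, so a subsequence converges in $L^1$. Along it the right side tends to zero, a contradiction.
\end{proof}

\begin{lem}\label{lem:calib}
Let $A,S\subset B_r$ have finite perimeter. Let $z$ be a continuous vector field on $\R^n$ with $|z|\le1$, with bounded distributional divergence, and with $z=-\nu_S$ on $\partial^*S\cap B_r$. Then $\Per(A\cap S)\le\Per(A)+\int_{A\setminus S}\dv z$.
\end{lem}

\begin{proof}
Superscripts $(1)$ and $(0)$ denote points of density one and zero. The Gauss--Green formula holds for $z$ by mollification. With the formulas for set operations \cite[Theorem 16.3]{M} it gives
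\[
\int_{A\setminus S}\dv z\ge H^{n-1}(\partial^*S\cap A^{(1)})-H^{n-1}(\partial^*A\cap S^{(0)})-H^{n-1}(\{\nu_A=-\nu_S\}).
\]
By the same formulas the right side equals $\Per(A\cap S)-\Per(A)$.
\end{proof}

\section{The Comparisons: proofs of Theorems \ref{th:main} and \ref{th:sharp}}\label{sec:proofs}

In the plane put $q=r-1$. For $t\in\R$ let $T_t$ be the open $2$-neighborhood of the ray $[t,\infty)e_1$, and let $\Lambda(t)=|B_q\cap T_t|$. The third term in \eqref{eq:delta} is $\frac12\Lambda(\rho+1)$. The function $\Lambda$ is nonincreasing and $4$-Lipschitz, and
\begin{equation}\label{eq:Lambda}
\Lambda(t)\le2\pi+4(q-t)_+,\qquad \Lambda(1)\le\frac{\pi q^2}{2}+\frac{4\pi}{3}-\sqrt3 .
\end{equation}
The first bound uses $B_q\subset\{x_1<q\}$. The second holds because $T_1\cap\{x_1<0\}$ has area $\frac{4\pi}3-\sqrt3$.

\subsection*{Proof of Theorem \ref{th:main}}

Let $|N|<\delta(r,\rho)$, let $\Sigma$ be a minimizer for $B_r\setminus N$, and put $U=\R^2\setminus\Sigma$. By Lemma~\ref{lem:basic}, $\Sigma$ is nonempty and has no hole. It is therefore a union of $k\ge1$ disjoint closed Jordan domains $\Sigma_1,\dots,\Sigma_k$, and $U$ is connected. Suppose that there is a point $x\in U\cap B_\rho$. We shall show that
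\begin{equation}\label{eq:goal}
J(\Sigma)\ge\Lambda(\rho+1),
\end{equation}
which contradicts Lemma~\ref{lem:basic}(a).

Write $S^\tau=\{y:\dist(y,S^c)>\tau\}$. Let $S$ be a $C^{1,1}$ Jordan domain with $|\kappa|\le1$. The inner normal segments of length one cover $S\setminus S^1$, so the area formula gives
\begin{equation}\label{eq:collar}
|S\setminus S^1|\le\int_{\partial S}\int_0^1(1-\tau\kappa)\,d\tau=\Per(S)-\pi .
\end{equation}
Now $|B_r|-\Per(B_r)=\pi q^2-\pi$, and $S\subset\overline{B_r}$ implies $S^1\subset B_q$. Hence a disjoint union $S\subset\overline{B_r}$ of $k$ such domains satisfies
\begin{equation}\label{eq:parallel}
J(S)\ge(k-1)\pi+|B_q\setminus S^1| .
\end{equation}

\medskip\noindent{\bf The case $k=1$.}
We slide a unit disk from infinity toward $x$ inside $U$. If it gets stuck, we fill in the pocket behind it. Let $G$ be the unbounded component of $\{\dist(\cdot,\Sigma)>1\}$.

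\begin{lem}\label{lem:tube}
Let $S\subset\overline{B_r}$ be a $C^{1,1}$ Jordan domain with $|\kappa|\le1$ that is disjoint from $G+B_1$. Then $J(S)\ge\Lambda(|c|)$ for every $c\in\overline G$.
\end{lem}

\begin{proof}
The set $S^1$ is disjoint from $G+B_2$, so $J(S)\ge|B_q\cap(G+B_2)|$ by \eqref{eq:parallel}. For each $s$, the set $\partial B_s\cap T_{|c|}$ is the union of the arcs $\partial B_s\cap B_2(te_1)$, $t>|c|$. These arcs have a common midpoint, so they are totally ordered by inclusion. Each has a rotated copy in $G+B_2$, because $G$ contains a point of norm $t$. Thus $\partial B_s\cap(G+B_2)$ is at least as long as $\partial B_s\cap T_{|c|}$. Integrate over $s<q$.
\end{proof}

If $\dist(x,G)\le1$, Lemma~\ref{lem:tube} with $S=\Sigma$ proves \eqref{eq:goal}. Otherwise we use the next lemma.

\begin{lem}\label{lem:pocket}
If $\dist(x,G)>1$, there are $c\in\overline G$ and a domain $S\supset\Sigma$ as in Lemma~\ref{lem:tube} such that
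\[
\Per(\Sigma)-\Per(S)\ge2(|x-c|-1).
\]
\end{lem}

\begin{proof}
Follow a path in $U$ from $x$ to $G$, and let $y$ be its first point with $\dist(y,G)=1$. Choose $c\in\overline G$ with $|y-c|=1$, and $c_j\in G$ with $c_j\to c$. The disk $Q=B_1(c)$ lies in $U$. Let $\alpha$ be the component of $\partial Q\setminus\Sigma$ that contains $y$.

\emph{Step 1: $\len\alpha\le\pi$.} Otherwise $\alpha$ contains a closed half circle with $y$ in its relative interior. Let $c+w$ be the midpoint of this half circle. Then $w\cdot(y-c)>0$, while $w\cdot(p-c)<0$ for all $p$ in the compact set $\Sigma\cap\partial Q$. For large $j$, moving from $c_j$ in the direction $w$ increases the distance to every point of $\Sigma$ in a fixed neighborhood of $\Sigma\cap\partial Q$. The rest of $\Sigma$ is at distance greater than one from $c$. So for small $\epsilon>0$ and large $j$, the segment from $c_j$ to $c_j+\epsilon w$ lies in $G$. Then $c+\epsilon w\in\overline G$ is at distance less than one from $y$, a contradiction.

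\emph{Step 2: the pocket.} Let $p_1,p_2\in\partial\Sigma$ be the endpoints of $\alpha$. By the Jordan curve theorem, the chord $[p_1,p_2]$ divides $U$ into an unbounded component and a bounded component $W'$, and the two parts into which it cuts $Q$ lie in different components. The boundary of $W'$ consists of the chord and an arc $\gamma$ of $\partial\Sigma$. Every point of the triangle $cp_1p_2$ is within distance one of $p_1$ or $p_2$. Hence $G$ misses this triangle, and $G$ lies in the unbounded component.

Some $c_j$ lies in the part of $Q$ not adjacent to $\alpha$. This is clear if $\len\alpha<\pi$. If $\len\alpha=\pi$, let $w$ be a limit point of $(c_j-c)/|c_j-c|$. Since $c_j$ is at distance at least one from $p_1$, $p_2$ and $y$, the vector $w$ has nonpositive inner product with $p_1-c$, $p_2-c$ and $y-c$. So $w$ is the normal to the chord pointing away from $\alpha$, and the claim follows.

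Therefore $\alpha\subset W'$. The path from $x$ meets $\overline Q$ for the first time at $y$, so $x\in W:=W'\setminus\overline Q$. The set $W$ is the Jordan domain bounded by $\alpha\cup\gamma$. At each $p_i$ the curves $\partial Q$ and $\partial\Sigma$ are tangent, and the chord is transversal to them. The arcs $\alpha$ and $\gamma$ leave $p_i$ on the same side of the chord, hence in the same direction. It follows that the closed curves
\[
(\partial\Sigma\setminus\gamma)\cup\overline\alpha\qquad\text{and}\qquad\Gamma=\gamma\cup(\partial Q\setminus\alpha)
\]
are both $C^{1,1}$ with $|\kappa|\le1$. The first bounds $S=\Sigma\cup\overline W$, which lies in the convex hull of $\Sigma$ and so in $\overline{B_r}$.

\emph{Step 3: $S$ misses $G+B_1$.} Suppose that $c'\in G$ and $B_1(c')$ meets $\overline W$. This disk misses $\Sigma$ and $c'\notin W$, so it meets $\alpha$. The arc $B_1(c')\cap\partial Q$ avoids $p_1$ and $p_2$, and so lies in $\alpha$. Thus the ray from $c$ through $c'$ meets $\alpha$. As $c'$ is not in the triangle $cp_1p_2$, it lies beyond the chord on this ray. Since $[c,c']\subset Q\cup B_1(c')\subset U$, we get $c'\in W'$, a contradiction.

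\emph{Step 4: the length.} Take $c$ as the origin and put $e(\varphi)=(\cos\varphi,\sin\varphi)$. Rotate so that $Le(0)$ is a point of $\Gamma$ farthest from $c$. The convex hull of $\Gamma$ contains $Q$ and $x$. So $L\ge|x-c|$, and the support function $\mathsf h$ of the hull satisfies $\mathsf h\ge1$. Parametrize $\Gamma$ by arclength with $\Gamma(0)=Le(0)$ and $\Gamma'(t)=e(\frac\pi2+\theta(t))$, where $|\theta(t)|\le|t|$. For $0\le\varphi\le\frac\pi2$,
\begin{align*}
\mathsf h(\varphi)\ge\Gamma(\varphi)\cdot e(\varphi)&=L\cos\varphi+\int_0^\varphi\sin(\varphi-\theta(t))\,dt\\
&\ge L\cos\varphi+\int_0^\varphi\sin(\varphi-t)\,dt=1+(L-1)\cos\varphi .
\end{align*}
The same bound holds for $-\frac\pi2\le\varphi\le0$. A closed curve is at least as long as the boundary of its convex hull, so Cauchy's formula gives $\len\Gamma\ge\int_0^{2\pi}\mathsf h\ge2\pi+2(L-1)$. Finally, $\Per(\Sigma)-\Per(S)=\len\gamma-\len\alpha=\len\Gamma-2\pi$.
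\end{proof}

Put $\Delta=\Per(\Sigma)-\Per(S)$. By \eqref{eq:almost}, $|S\setminus\Sigma|\ge\Delta$. The two lemmas and the Lipschitz bound for $\Lambda$ give
\begin{align*}
J(\Sigma)=J(S)+\Delta+|S\setminus\Sigma|&\ge\Lambda(|c|)+4(|x-c|-1)\\
&\ge\Lambda(|c|-|x-c|+1)\ge\Lambda(\rho+1).
\end{align*}
This proves \eqref{eq:goal} for $k=1$.

\medskip\noindent{\bf The case $k\ge2$.}
Here the term $(k-1)\pi$ in \eqref{eq:parallel} leaves room for coarser estimates. We use the sharp relative isoperimetric inequality in a disk \cite[\S18]{BZ}:
\begin{equation}\label{eq:reliso}
\Per(K;B_s)\ge f\big(\min\{|K\cap B_s|,|B_s\setminus K|\}\big),\qquad f(v)=\sqrt{8v/\pi}.
\end{equation}

\begin{lem}\label{lem:crosscut}
If $K\subset\Sigma$, $s>\rho$ and $|K\cap B_s|>\frac12|B_s|$, then $\Per(K;B_s)\ge2(s-\rho)$.
\end{lem}

\begin{proof}
Suppose that $\Per(K;B_s)<2(s-\rho)$. Some path in $U$ joins $x$ to $\partial B_s$, and it has positive distance from $K$. Mollify, take a level set, and decrease $s$ slightly. We may then assume that $K$ is smooth, that $\partial K$ is transversal to $\partial B_s$, that $\overline K$ still misses the path, and that both strict inequalities still hold. Stop the path when it first reaches $\partial B_s$.

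Now $\partial K\cap B_s$ consists of finitely many disjoint loops and crosscuts, of total length less than $2(s-\rho)$. Each divides $B_s$ into a small side and a large side. By \eqref{eq:reliso} the small sides have total area less than $\frac\pi8(2s)^2=\frac12|B_s|$. The intersection of the large sides is a single component of $B_s\setminus\partial K$. It has more than half the area, so it lies in $K$. The path therefore lies on the small side of one of the curves.

That curve is not a loop, since the small side of a loop this short is its interior. So it is a crosscut, with endpoints $p_1,p_2$ say. Being shorter than $2(s-\rho)$, it misses $B_\rho$. It also misses the diameter parallel to $p_1-p_2$, on which $|y-p_1|+|y-p_2|\ge2s$. Hence $B_\rho$ lies on the same side as a whole half disk, which is the large side. This is impossible, since the path starts at $x\in B_\rho$.
\end{proof}

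Suppose that \eqref{eq:goal} fails. Put $V(s)=|B_s\setminus\Sigma|$. By \eqref{eq:parallel} and the coarea formula,
\begin{equation}\label{eq:split}
J(\Sigma)\ge\pi+V(q)+\int_0^1\sum_i\Per(\Sigma_i^\tau;B_q)\,d\tau .
\end{equation}
Removing $\Sigma_i$ in \eqref{eq:almost} shows that $\Per(\Sigma_i)\le|\Sigma_i|$, so $|\Sigma_i^1|\ge\pi$ by \eqref{eq:collar}. For $0<\tau<1$, the areas $v_i=|\Sigma_i^\tau\cap B_q|$ thus lie in $[\pi,\pi q^2-\pi]$. By \eqref{eq:reliso} each perimeter in \eqref{eq:split} is at least $2\sqrt2$. In particular $\Lambda(\rho+1)>J(\Sigma)>2\pi$, so $q>\rho+1$ by \eqref{eq:Lambda}.

We claim that
\begin{equation}\label{eq:claims}
V(q)\ge2(q-\rho-1),\qquad\sum_i\Per(\Sigma_i^\tau;B_q)\ge2(q-\rho)+\pi-2 .
\end{equation}
For the first inequality we compare $\Sigma$ with $\Sigma\cup B_s$, as in \cite{V}. This gives $\Per(\Sigma;B_s)\le V'(s)+V(s)$ for a.e.\ $s$. Wherever $V(s)<2(s-\rho-1)$ we have $V(s)<\frac12|B_s|$, and Lemma~\ref{lem:crosscut} yields $V'(s)>2$. So $(2(s-\rho-1)-V(s))_+$ is nonincreasing. It vanishes at $s=0$, hence everywhere.

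For the second inequality, suppose first that some $v_i>\pi q^2/2$. By Lemma~\ref{lem:crosscut} the sum is then at least $2(q-\rho)+2\sqrt2$, which is enough. Otherwise put $v_0=\sqrt3-\pi/3$. By \eqref{eq:parallel}, \eqref{eq:Lambda} and $J(\Sigma)<\Lambda(1)$,
\[
\sum_{i=1}^kv_i\ge|\Sigma^1|\ge\pi q^2+\pi-J(\Sigma)>\frac{\pi q^2}2+v_0 .
\]
All the $v_i$ lie in $[v_0,\pi q^2/2]$. On this interval $f$ lies above its chord $c_0+c_1v$, where $c_0,c_1>0$. Since $k\ge2$,
\[
\sum_{i=1}^kf(v_i)\ge2c_0+c_1\Big(\frac{\pi q^2}2+v_0\Big)=2q+f(v_0).
\]
As $f(v_0)>1.3>\pi-2$, the second inequality follows from \eqref{eq:reliso}.

Now \eqref{eq:split}, \eqref{eq:claims} and \eqref{eq:Lambda} give $J(\Sigma)\ge2\pi+4(q-\rho-1)\ge\Lambda(\rho+1)$, a contradiction. This proves \eqref{eq:goal} and Theorem~\ref{th:main}. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:sharp}}

By Lemma~\ref{lem:barrier} it suffices to construct barriers. We do this in $\R^n$, since they are needed again in Section~\ref{sec:n}. Lemma~\ref{lem:calib}, with $z=x/\max(n,|x|)$ and with $z=-x/\max(r,|x|)$, shows that
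\begin{equation}\label{eq:twobarriers}
\begin{aligned}
&B_r\setminus B_n\text{ is a barrier of cost }\omega_nn^n,\\
&\emptyset\text{ is a barrier of cost }\tfrac12\omega_nr^{n-1}(r-n).
\end{aligned}
\end{equation}
The weights are $\chi_{B_n}$ and the constant $\frac12(1-n/r)$. This accounts for the first two terms of \eqref{eq:delta}.

To describe the dents, write $d=n-1$, $x=(x',x_n)$ and $y=|x'|$, and put
\[
g(\sigma)=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad\beta=\Big(\frac{2r}{r-d}\Big)^{1/d}\in[2^{1/d},4].
\]
For $0\le a\le d$ with $\beta a<r$, define
\[
\sigma_a(y)=\begin{cases}y/d,&0\le y\le a,\\ (2a^dy^{1-d}-y)/d,&a< y\le\beta a,\\ -\min(y/r,1),&y>\beta a.\end{cases}
\]
This function is continuous in $y$ and nondecreasing in $a$. Set
\[
u_a(y)=-\sqrt{r^2-y^2}+\int_y^r\big(g(\sigma_a)-g(\sigma_0)\big),\qquad0\le y\le r,
\]
and
\begin{equation}\label{eq:hD}
h(a)=\int_0^{\beta a}\big(g(\sigma_a)-g(\sigma_0)\big)\,dy,\qquad D(a)=\omega_d\int_0^at^d\,dh(t).
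\end{equation}
The depth $h(a)=u_a(0)+r$ is finite, continuous and strictly increasing in $a$. Call $a$ \emph{admissible} if in addition $h(a)<r$. Since $u_a'=-g(\sigma_a)$, the function $u_a$ first decreases and then increases, so $u_a\le0$ for admissible $a$. Define
\[
K_a=\{x\in B_r:x_n\le u_a(y)\}\subset\{y<\beta a\},\qquad S_a=B_r\setminus K_a .
\]
The dent $K_a$ is bounded above by a spherical cap of radius $d$ over $\{y<a\}$. A surface of opposite constant mean curvature joins the cap tangentially to $\partial B_r$. The field
\[
z_a=\Big(\sigma_a(y)\frac{x'}{y},\ \sqrt{1-\sigma_a(y)^2}\Big)
\]
equals $-\nu_{S_a}$ on the graph of $u_a$. Its divergence is $1$ for $y<a$, is $-1$ for $a<y<\beta a$, and is $-d/r$ for $\beta a<y<r$.

\begin{lem}\label{lem:dent}
If $a$ is admissible and $\delta>D(a)$, then $S_a$ is a barrier of cost less than $\delta$.
\end{lem}

\begin{proof}
Take $0=a_0<\dots<a_m=a$ and put $N_j=(K_{a_j}\setminus K_{a_{j-1}})\cap\{y<a_j\}$. Apply Lemma~\ref{lem:calib} to $A\cap S_{a_{j-1}}$, $S_{a_j}$ and $z_{a_j}$, and sum over $j$. This gives \eqref{eq:barrier} with $\vartheta=\sum_j\chi_{N_j}$. The difference $u_{a_j}-u_{a_{j-1}}$ is largest at $y=0$, so $|N_j|\le\omega_da_j^d(h(a_j)-h(a_{j-1}))$. The sum of these bounds tends to $D(a)$ as the mesh tends to zero.
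\end{proof}

Now let $n=2$. Over $|x_1|<\beta a$ the graph consists of three arcs of unit circles. The middle one has center $(0,-t)$, where $t=r+1-h(a)$. The outer ones are tangent to it and to $\partial B_r$. Their centers have abscissas $\pm2a$ and lie on $\partial B_q\cap\partial B_2((0,-t))$. Thus
\[
t=\sqrt{q^2-4a^2}+2\sqrt{1-a^2}.
\]
Since $t^2+4\ge q^2$, the set $B_q\cap T_t$ is the lens $B_q\cap B_2(te_1)$. The common chord has length $4a$, so $\Lambda'(t)=-4a$. As $\Lambda(r+1)=0$, we get $D(a)=\int2a\,dh=\frac12\Lambda(t)$. The tip of the dent is at distance $t-1$ from the origin. So the theorem follows from Lemmas~\ref{lem:barrier} and \ref{lem:dent} if admissible values of $a$ give values of $t$ slightly below $\rho+1$. Two cases remain.

\emph{Case 1: $q>2$ and $\rho+1\le t_*:=\sqrt{q^2-4}$.} Then $a=1$ is admissible and gives $t=t_*$. For $1<t<t_*$, remove from $S_1$ the set
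\[
N'=\{y<1,\ u_1(y)<x_2\le u_1(y)+t_*-t\},
\]
which has area $2(t_*-t)$. The field $z_1$ is the inner normal of $S_1\setminus N'$ along its boundary in $B_r$, including the two vertical walls. One more application of Lemma~\ref{lem:calib} shows that $S_1\setminus N'$ is a barrier, once $\chi_{N'}$ is added to the weight. Since $\Lambda'=-4$ on $(1,t_*)$, its cost is again arbitrarily close to $\frac12\Lambda(t)$. Take $t$ slightly below $\rho+1$.

\emph{Case 2: $q\le2$ and $\rho+1\le t_*:=\sqrt{4-q^2}$.} Then $q<\sqrt3$. The set $B_q\setminus T_{t_*}$ is a lune over a diameter of $B_q$, of thickness at most $q+t_*-2\le2\sqrt2-2$. Its area is less than $2\sqrt3(2\sqrt2-2)<\pi$. Hence $\Lambda(\rho+1)\ge\Lambda(t_*)>\pi q^2-\pi=\pi r(r-2)$. The third term of \eqref{eq:delta} is not the minimum, and \eqref{eq:twobarriers} suffices. \hfill$\blacksquare$

\section{The Case $n>2$}\label{sec:n}

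Let $\delta_n(r,\rho)$ be the largest $\delta$ such that $|B_r\setminus\Omega|<\delta$ forces every minimizer to contain $B_\rho$. We keep $\lambda=1$; for general $\lambda$ the threshold is $\lambda^{-n}\delta_n(\lambda r,\lambda\rho)$.

Put $\eta=1/(288d)$, where $d=n-1$. Since $h(a)\ge a^2/(2d)$, every number in $[0,\eta]$ equals $h(a)$ for a unique $a\le1/12$. This $a$ and all slightly larger values are admissible.

\begin{thm}\label{th:n}
There are constants $h_n\in(0,\eta]$ and $C_n$, depending only on $n$, such that the following hold for all $r>n$ and $0<\rho<r$.
\begin{enumerate}
\item[(1)] If $r-\rho=h(a)\le h_n$, then, with $D$ as in \eqref{eq:hD},
\[
\delta_n(r,\rho)=\min\big\{\tfrac12\omega_nr^{n-1}(r-n),\ D(a)\big\}.
\]
Moreover, with $\mu=\int_1^\beta t^{2-n}dt$ and uniformly in $r$,
\begin{equation}\label{eq:asym}
D(a)=\frac{2\omega_{n-1}}{n+1}\,\mu^{-\frac{n-1}2}(r-\rho)^{\frac{n+1}2}\big(1+O(r-\rho)\big).
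\end{equation}
\item[(2)] If $r-\rho\ge C_n$, then $\delta_n(r,\rho)=\omega_nn^n$.
\item[(3)] In all cases $C_n^{-1}M\le\delta_n(r,\rho)\le C_nM$, where
\[
M=\min\big\{1,\ r^{n-1}(r-n),\ (r-\rho)^{(n+1)/2}\big\}.
\]
\end{enumerate}
\end{thm}

The proof of (1) has three parts. Small noise makes $\partial\Sigma$ a radial graph. The symmetrization of such a graph avoids a spherical cap of radius $d$. Among nearby sets that avoid this cap, $S_a$ has the least value of $J$.

\begin{lem}\label{lem:graph}
There is $\epsilon_n>0$ with the following property. If $r>n$ and $\Sigma\subset\overline{B_r}$ is a minimizer with $|B_r\setminus\Sigma|\le\epsilon_n$, then $\Sigma=\{|x|\le w(x/|x|)\}$ for some $w\in C^1(\mathbb S^d)$ with $r-\eta\le w\le r$. The angle $\phi$ between $\nu$ and $x$ is at most $\pi/4$ on $\partial\Sigma$.
\end{lem}

\begin{proof}
Consider any sequence with $|B_{r_j}\setminus\Sigma_j|\to0$, and any $x_j\in\partial\Sigma_j$. By (R1), $r_j-|x_j|\to0$. Apply rigid motions that take $x_j$ to $0$ and the direction $x_j/|x_j|$ to $e_n$. A subsequence of the $\Sigma_j$ then converges locally to a ball or a half space with outer normal $e_n$ at $0$. By (R3), along this subsequence $x_j$ is eventually in the reduced boundary, and $\phi(x_j)\to0$.

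So for small $\epsilon_n$ the boundary $\partial\Sigma$ is a $C^1$ hypersurface outside $B_{r-\eta}$ with $\phi\le\pi/4$, and $B_{r-\eta}\subset\Sigma$. A ray from the origin can cross it only outward, and hence crosses it exactly once.
\end{proof}

For such a $\Sigma$ put $\rho_0=\min w$. Let $\alpha(x)$ be the angle between $x$ and $-e_n$, and let $m(\alpha)=d\omega_d\int_0^\alpha\sin^{d-1}t\,dt$ be the measure of a cap of angle $\alpha$ in $\mathbb S^d$. Let $s:[0,\pi]\to[\rho_0,r]$ be the nondecreasing function for which $s(\alpha(\cdot))$ is equimeasurable with $w$. Spherical rearrangement preserves Lipschitz bounds, so $s$ is Lipschitz, and $s(0)=\rho_0$. Define
\[
\Sigma^*=\{|x|<s(\alpha(x))\}.
\]

\begin{lem}\label{lem:symm}
We have $J(\Sigma^*)\le J(\Sigma)$. If $h(a)=r-\rho_0$, then $\Sigma^*$ is disjoint from $K_a\cap\{y<a\}$.
\end{lem}

\begin{proof}
Choose increasing sets $O_\alpha\subset\mathbb S^d$ of measure $m(\alpha)$ with $\{w<s(\alpha)\}\subset O_\alpha\subset\{w\le s(\alpha)\}$. For bounded $F$ on $\mathbb S^d$ and a.e.\ $\alpha$, define
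\[
\av F(\alpha)=\frac1{m'(\alpha)}\frac{d}{d\alpha}\int_{O_\alpha}F .
\]
This is a limit of averages. It obeys Jensen's inequality, and continuous functions of $w$ factor out of it as functions of $s$.

We regard $\phi$ as a function on $\mathbb S^d$. Then $|\nabla w|=w\tan\phi$, and the area element of $\partial\Sigma$ is $w^d\sec\phi$. Let $\alpha_1<\alpha_2$ and $s_i=s(\alpha_i)$. The coarea formula and the isoperimetric inequality on the sphere give
\[
\int_{O_{\alpha_2}\setminus O_{\alpha_1}}|\nabla w|\ge(s_2-s_1)\min_{[\alpha_1,\alpha_2]}m' .
\]
Therefore
\begin{equation}\label{eq:iso}
s'\le s\av{\tan\phi}\qquad\text{a.e.}
\end{equation}
By Jensen's inequality $\av{\sec\phi}\ge\sqrt{1+(s'/s)^2}$. Integrating against $s^dm'$ gives $\Per(\Sigma)\ge\Per(\Sigma^*)$. The volumes agree, so $J(\Sigma^*)\le J(\Sigma)$.

\emph{Step 1: a flux inequality.} Define
\[
Z(\alpha)=\frac1{m'(\alpha)}\int_{O_\alpha}w^d(d\sec\phi+w).
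\]
We work on $(0,\bar\alpha]$, where $\tan\bar\alpha=1/(6r)$. Since $m/m'\le\tan\alpha/d$, we have $Z\le s^d/2$ there. Define $\psi\in[0,\pi/6]$ by $\sin\psi=Z/s^d$.

For $X=\zeta(|x|)x$ we have $\dv_{\partial\Sigma}X=d\zeta+\zeta'|x|\sin^2\phi$. Use \eqref{eq:firstvar} with smooth approximations of $\zeta(t)=(s_2-\max(t,s_1))_+$. We obtain
\[
\int_{\partial\Sigma\cap\{s_1<|x|<s_2\}}|x|\sin^2\phi\le(s_2-s_1)\int_{\partial\Sigma\cap B_{s_2}}(d+|x|\cos\phi).
\]
As $\phi=0$ a.e.\ on each level set of $w$, this implies
\[
\int_{O_{\alpha_2}\setminus O_{\alpha_1}}w^{d+1}\tan\phi\sin\phi\le(s_2-s_1)\,m'(\alpha_2)Z(\alpha_2).
\]
Divide by $\alpha_2-\alpha_1$, pass to the limit and use \eqref{eq:iso}. The result is
\begin{equation}\label{eq:flux}
\av{\tan\phi\sin\phi}\le\sin\psi\,\av{\tan\phi}\qquad\text{a.e.}
\end{equation}
For all $\phi,\psi\in[0,\pi/4]$ we have
\[
\sec\phi\le\sec\psi+\sec^2\psi\,\tan\phi\,(\sin\phi-\sin\psi).
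\]
Indeed, after multiplication by $\cos\phi\cos^2\psi$ this reads $\cos(\phi+\psi)\cos(\phi-\psi)\le\cos(\phi+\psi)$. Averaging it and using \eqref{eq:flux} gives $\av{\sec\phi}\le\sec\psi$. By Jensen's inequality, $\av{\tan\phi}\le\tan\psi$ as well. Hence, a.e.\ on $(0,\bar\alpha)$,
\begin{equation}\label{eq:system}
s'\le f_1(s,Z):=s\tan\psi,\qquad\frac{(m'Z)'}{m'}\le f_2(s,Z):=s^d(d\sec\psi+s).
\end{equation}

\emph{Step 2: comparison with a sphere.} Let $\mathcal B$ be the closed ball of radius $d$ centered at $-(\rho_0+d)e_n$. For $\alpha\le\bar\alpha$, the side of $\partial\mathcal B$ facing the origin is a radial graph $|x|=s_0(\alpha)$ with $s_0(0)=\rho_0$. On it $\sin\phi=(\rho_0+d)\sin\alpha/d\le1/3$. The complement of $\mathcal B$ has mean curvature $-1$, so for this graph \eqref{eq:iso} and the first variation inequality above are equalities. The corresponding function $Z_0$ therefore equals $s_0^d\sin\phi$, and $(s_0,Z_0)$ satisfies \eqref{eq:system} with equality.

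Both pairs stay in the compact region $\{\rho_0\le s\le2r,\ 0\le Z\le s^d/2\}$, which is closed under coordinatewise maxima. There $f_1$ and $f_2$ are Lipschitz and increasing in $Z$. Also $f_2$ is increasing in $s$, because
\[
\partial_s(s^d\sec\psi)=ds^{d-1}\sec\psi\,(1-\tan^2\psi)>0 .
\]
Put $\xi=(s-s_0)_++(Z-Z_0)_+$. It follows that $f_2(s,Z)-f_2(s_0,Z_0)\le C\xi$ everywhere, and that $f_1(s,Z)-f_1(s_0,Z_0)\le C\xi$ where $s>s_0$. Both $s-s_0$ and $m'(Z-Z_0)$ vanish at $\alpha=0$, and $m'$ is nondecreasing on $[0,\bar\alpha]$. Integrating \eqref{eq:system} thus gives $\xi(\alpha)\le2C\int_0^\alpha\xi$. By Gronwall's inequality $\xi=0$. So $\Sigma^*$ misses $\mathcal B\cap\{\alpha\le\bar\alpha\}$.

Finally, $K_a\cap\{y<a\}$ lies in $\mathcal B$, and on this set $\tan\alpha\le a/\rho_0\le1/(6r)$.
\end{proof}

\begin{lem}\label{lem:hull}
Let $h(a)\le\eta$ and $B_{r-h(a)}\subset A\subset B_r$. If $A$ is disjoint from $K_a\cap\{y<a\}$, then $J(A)\ge J(S_a)=2D(a)$.
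\end{lem}

\begin{proof}
Let $\chi=\chi_1(y)\chi_2(x_n)$, with smooth factors taking values in $[0,1]$. We require $\chi_1=1$ for $y\le\frac12$ and $\chi_1=0$ for $y\ge1$, and $\chi_2=1$ for $x_n\le-1$ and $\chi_2=0$ for $x_n\ge0$. Put $z=\chi z_a-(1-\chi)x/r$. Since $\beta a\le\frac13$, we have $z=z_a$ on $K_a$ and $z=-\nu_{S_a}$ on all of $\partial S_a$. Also $|z|\le1$ on $\overline{B_r}$. By the Gauss--Green formula,
\[
J(A)-J(S_a)\ge\int_{S_a\setminus A}(1+\dv z)-\int_{A\setminus S_a}(1+\dv z).
\]
The second integral vanishes, because $A\setminus S_a\subset K_a\cap\{y\ge a\}$. The first is taken over part of the shell $B_r\setminus B_{r-\eta}$. In this shell $\nabla\chi$ is horizontal, and $z_a+x/r$ is vertical wherever $\nabla\chi\ne0$. So there $\dv z=\chi\dv z_a-(1-\chi)n/r\ge-1$. Hence $J(A)\ge J(S_a)$.

To compute $J(S_a)=\Per(S_a)-\Per(B_r)+|K_a|$, integrate by parts in the volume term:
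\[
J(S_a)=d\omega_d\int_0^{\beta a}\Big[\frac1{\sqrt{1-\sigma^2}}+\frac yd\,g(\sigma)\Big]_{\sigma=\sigma_0(y)}^{\sigma=\sigma_a(y)}y^{d-1}dy .
\]
The derivative in $a$ is $d\omega_d\int(\sigma_a+y/d)\,y^{d-1}\,\partial_ag(\sigma_a)\,dy$. Only $a<y<\beta a$ contributes, and there $(\sigma_a+y/d)y^{d-1}=2a^d/d$. So the derivative is $2\omega_da^dh'(a)=2D'(a)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:n}.}
(1) The upper bound follows from \eqref{eq:twobarriers} and Lemmas~\ref{lem:barrier} and \ref{lem:dent}, the last being applied to values slightly larger than $a$.

For the lower bound, note that $D(a)\le\omega_d(2dh(a))^{d/2}h(a)$. We can therefore choose $h_n$ so that $h(a)\le h_n$ implies $2nD(a)\le\epsilon_n$. Let $|N|$ be less than the stated minimum, and let $\Sigma$ be a minimizer for $B_r\setminus N$. By Lemma~\ref{lem:basic}(b), Lemma~\ref{lem:graph} applies. Define $a_0$ by $h(a_0)=r-\rho_0$. Lemmas~\ref{lem:hull}, \ref{lem:symm} and \ref{lem:basic}(a) give
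\[
2D(a_0)\le J(\Sigma^*)\le J(\Sigma)\le2|N|<2D(a).
\]
Thus $a_0<a$, so $\rho_0>\rho$ and $B_\rho\subset\Sigma$.

Since $g(\sigma)=\sigma+O(\sigma^3)$ and $1-d/r=2\beta^{-d}$,
\[
h(a)=\int_0^{\beta a}(\sigma_a-\sigma_0)+O(a^4)=\frac{a^2}d\big(1-\beta^{2-d}+2\mu\big)+O(a^4)=\mu a^2+O(a^4).
\]
Integration by parts in \eqref{eq:hD} gives $D(a)=\frac{2\omega_d}{d+2}\mu a^{d+2}+O(a^{d+4})$. The number $\mu$ lies between positive constants depending only on $n$, and \eqref{eq:asym} follows.

(2) The upper bound follows from \eqref{eq:twobarriers} and Lemma~\ref{lem:barrier}. Let $r\ge2n$ and $|N|<\omega_nn^n$, and suppose that $|B_\rho\setminus\Sigma|>0$. By Lemma~\ref{lem:basic}(b), $|B_r\setminus\Sigma|\le2\omega_nn^{n+1}$. Every sphere $\partial B_t$ with $\rho\le t<r$ meets the closure of $\Sigma^c$, since otherwise $B_t\setminus\Sigma$ would be a hole. Apply (R1) with radius $\frac12$ at one such point on each of the spheres $t=\rho,\rho+1,\dots$ with $t\le r-1$. The balls are disjoint, so $|B_r\setminus\Sigma|\ge c(n)2^{-n}(r-\rho-1)$. This bounds $r-\rho$ in terms of $n$.

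(3) For $r-\rho\le h_n$ this follows from (1), after decreasing $h_n$ if necessary. For $r-\rho>h_n$, the upper bound comes from \eqref{eq:twobarriers}, and the lower bound from $\delta_n(r,\rho)\ge\delta_n(r,r-h_n)$. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

The closest earlier result is Vixie's \cite{V}, from which we took both the question and the comparison with $\Sigma\cup B_s$. Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} and Iglesias and Mercier \cite{IM} pass from $L^1$ to Hausdorff convergence in total variation denoising by means of density estimates. In our setting that method amounts to combining (R1) with Lemma~\ref{lem:basic}(b). It already permits $\rho>R$, and it gives a depth of order $\delta^{1/n}$. Theorems \ref{th:main}--\ref{th:n} show that the true order is $\delta^{2/(n+1)}$ and identify the threshold itself.

Allard \cite{A} established the regularity and the curvature bound for $L^1$TV minimizers. Duval, Aujol and Gousseau \cite{DAG} described the minimizers for convex data by means of openings. For general data the curvature bound does not let a disk of radius $1/\lambda$ roll freely along the boundary. The reach can be smaller than $1/\lambda$ \cite{VV}, although Alvarado and Vixie \cite{AV} showed that it is at least about $0.22/\lambda$. This is the reason for Lemma~\ref{lem:pocket}.

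Several of our tools are borrowed. Inequality \eqref{eq:collar} is the classical estimate for inner parallel sets. Inner parallel sets, rolling disks and chords between contact points are central to the work of Leonardi, Neumayer and Saracco \cite{LNS} and Leonardi and Saracco \cite{LS}, who minimize $\Per(A)-\lambda|A|$ in a fixed planar domain without necks. Lemma~\ref{lem:calib} is a standard calibration argument. Lemma~\ref{lem:symm} adapts Talenti's rearrangement method \cite{T} to radial graphs. It compares solutions with the same extreme value, as Chiti does \cite{C}, and uses averages over level sets in the manner of Alvino and Trombetti \cite{AT}.

For $n>2$ two points remain open. The constant $h_n$ comes from a compactness argument and is not explicit. At depths between $h_n/\lambda$ and $C_n/\lambda$ we have in general determined the threshold only up to dimensional constants.

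\end{document}
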